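\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hN}{\hat N}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sz}{\mathsf{z}}

\begin{document}

\title{\textbf{The bit, qubit and ebit cost of simulating a thermal bosonic
channel on known coherent states}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde and Winter proved the strong converse for the pure-loss bosonic channel by
simulating the channel with noiseless qubits at a rate equal to its capacity. We
determine the cost of simulation when the channel adds thermal noise, assuming
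that the input is a Gaussian-distributed coherent state known to the sender and
that shared randomness is free. For every positive signal energy and noise
level, we give a single-letter description of all sufficient triples of bit,
qubit and ebit rates. Outside this region the error tends to one exponentially
fast. This solves visible compression and remote state preparation, with limited
entanglement, for a source of non-commuting mixed states. The converse rests on
a sharp, dimension-free entropy inequality for ensembles of bosonic states, in
which classical and quantum deviations from a Gaussian ensemble carry different
weights.
\end{abstract}

\section*{Introduction}

A phase-insensitive Gaussian channel is the standard model of an optical link
with loss, amplification and thermal noise. If its gain is $G$, it maps a
coherent state of amplitude $z$ to a thermal state with some mean photon number
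$\nu$, displaced to $\alpha=\sqrt{G}z$. When $N$ signal photons per mode reach
the receiver on average, the classical capacity is \cite{GGCH14}
\[
\chi=g(N+\nu)-g(\nu),\qquad g(u)\equiv(u+1)\ln(u+1)-u\ln u .
\]
We use natural logarithms for all entropies and rates.

For the pure-loss channel, where $\nu=0$, Wilde and Winter \cite{WW14} explained
why $\chi$ is a sharp threshold. Under a maximum photon number constraint the
output fits into noiseless qubits of rate $\chi$, and qubits obey a strong
converse. For $\nu>0$, the first strong converse bounds exceeded the capacity
\cite{BW14}, and the eventual proof used minimum output R\'enyi entropies in
place of a simulation \cite{BGWW15}. This leaves the question behind the argument
of \cite{WW14}: which noiseless resources can replace a noisy optical channel?

We answer it for the coherent-state ensemble that achieves the capacity. Let
$b_1,\dots,b_n$ be annihilation operators. For $x\in\mathbb{C}^n$ and $u>0$, put
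\[
\hN_x\equiv\sum_j(b_j-x_j)^\dagger(b_j-x_j),\qquad
\omega(u)\equiv\ln(1+1/u),\qquad
\theta_u(x)\equiv(u+1)^{-n}e^{-\omega(u)\hN_x},
\]
and $\hN\equiv\hN_0$. Let $\gamma_u$ be the Gaussian measure with density
proportional to $e^{-|x|^2/u}$. In a \emph{simulation protocol} with rates
$(C,Q,E)$, Alice is told $\alpha\sim\gamma_N$. She shares with Bob unlimited
randomness and a maximally entangled state of Schmidt rank $d_E\le e^{nE}$. She
sends him a classical message with $d_C\le e^{nC}$ values and a quantum system
of dimension $d_Q\le e^{nQ}$. Local operations are arbitrary. If $\hat\rho_\alpha$
is Bob's output, averaged over all randomness, then the error is
\[
\EE_\alpha\,\tfrac12\|\hat\rho_\alpha-\theta_\nu(\alpha)\|_1 .
\]
A nonnegative triple is \emph{achievable} if the error can be made to vanish, as
$n\to\infty$, with rates that exceed it by arbitrarily little.

This task is known as visible compression, or remote preparation, of mixed
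states. For pure signal states the trade-offs are understood
\cite{HJW02,BHLSW05}, including the one among all three resources \cite{AH03}.
For mixed states without entanglement, the Holevo information is a lower bound on
the rate \cite{H00,BCFJS01}. With shared randomness it is attained when the
states commute \cite{DVC01,W02}. Polloreno \cite{P26} recently characterized the
finite ensembles for which it is attained, and showed that in general it is not.
The known general expressions for the optimal rates involve an optimization over
unboundedly many copies \cite{H00,H06,BDHSW14}. For Gaussian states and channels,
Gao and Adesso \cite{GA26a,GA26b} have evaluated entanglement costs when classical
communication is free. We know of no earlier determination of the three-resource
region for an irreducible ensemble of mixed states.

\section*{Summary of results}

Fix $N,\nu>0$. Consider the parameters $(q,m)$, with an associated $t$, such that
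\begin{equation}
0<q\le1,\qquad 0\le m\le\nu,\qquad
\sqrt t\equiv\sqrt{qN}-\sqrt{(1-q)(\nu-m)}\ \ge0 . \label{eq:par}
\end{equation}
Let $\mathcal K\subset\mathbb{R}^3$ be the closed convex hull of the vectors that
dominate, coordinatewise, a vector
\begin{equation}
\Big(g(t+m),\quad \ln\tfrac1q+g(t+m)-g(m),\quad \ln\tfrac1q+g(t+m)\Big).
\label{eq:vec}
\end{equation}
For the protocols just defined, we prove the following.

\begin{enumerate}
\item A triple $(C,Q,E)$ is achievable if and only if
\begin{equation}
(Q+E,\ C+2Q,\ C+Q+E)\in\mathcal K . \label{eq:region}
\end{equation}
When (\ref{eq:region}) fails, the error tends to one exponentially fast
(Sections~\ref{sec:conv} and~\ref{sec:ach}).

\item In particular, simulation at the capacity, meaning $C+2Q=\chi$, is possible
exactly when $Q+E$ is at least the full output entropy $g(N+\nu)$
(Remark~\ref{rem:cap}).

\item The converse follows from an inequality, valid for any number of modes,
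which bounds the relative entropy between the average of an ensemble and a
thermal state (Section~\ref{sec:ineq}). The constants that are necessary for
displaced Gaussian ensembles turn out to suffice for all ensembles.
\end{enumerate}

The converse also applies to a simulator that is handed the input state without
being told $\alpha$, because Alice can prepare that state. Our protocols do use
her knowledge of $\alpha$.

\section{An entropy inequality for ensembles of bosonic states}
\label{sec:ineq}

Put $\ell(u)\equiv1/\omega(u)$ and $\phi(u)\equiv\ell(u)-u$. The function $\phi$
increases strictly from $0$ to $1/2$. For real $y$, define the positive functions
\[
L(y)\equiv\frac{e^y-1}{y},\qquad M_u(y)\equiv\frac{u+1-ue^y}{\omega(u)-y},
\]
extended by continuity. Write $a:b\equiv ab/(a+b)$ for the parallel sum. We first
record a scalar lemma, which is proved in the appendix.

\begin{lemma}
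\label{lem:scalar}
Let $t,m>0$, $\phi=\phi(t+m)$ and $\mu_*=\ell(m)/(m+\phi)<1$. Define
\[
r\equiv M_{t+m}-(t+m)L-(L:\phi).
\]
\begin{enumerate}
\item[(a)] There is a positive function $\varpi$ such that
$r(y)=\int_0^\infty\big(1:(e^y/v)\big)\,\varpi(v)\,dv$.
\item[(b)] For all $y$, we have $(M_m-mL)/\mu_*\le\big((L/\mu_*):\phi\big)+r$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Entropy inequality]
\label{thm:ineq}
Let $t,m>0$ and $0<\mu\le w\le1$ satisfy
\begin{equation}
\frac tw+\frac{\ell(m)}{\mu}\le\ell(t+m). \label{eq:cond}
\end{equation}
Then for every $n$, every random vector $X\in\mathbb{C}^n$ with law $P_X$, and
every measurable family of $n$-mode states $\sigma_x$,
\begin{equation}
D\big(\EE\sigma_X\,\|\,\theta_{t+m}(0)\big)\le
w\,D(P_X\|\gamma_t)+\mu\,\EE\,D\big(\sigma_X\|\theta_m(X)\big). \label{eq:main}
\end{equation}
\end{theorem}

Condition (\ref{eq:cond}) is necessary. To see this, start from the ensemble
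$\{\gamma_t,\theta_m(x)\}$ and shift the labels and the states by two independent
amounts.

The case $w=\mu$ is a strong data-processing inequality, close to those in
\cite{O26,GA26a}, and we claim no novelty for it. The simulation problem also
needs $w>\mu$. A classical relative of (\ref{eq:main}) is the transport
inequality of \cite{BWO23}.

Our proof follows the plan of the recent proof of the entropy photon-number
inequality \cite{O26}. One takes a regularized minimizer, turns its second-order
condition into further comparisons by parallel sums, and plays these against a
thermal balance identity. The comparison needed for unequal weights comes from
Lemma~\ref{lem:scalar}. We do not use the interpolation theorem of \cite{O26}.

\medskip
\begin{proof}
We may assume that the right side of (\ref{eq:main}) is finite, so that the
ensemble has finite energy. Write $\tau=\theta_{t+m}(0)$, $\theta_x=\theta_m(x)$,
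$\gamma=\gamma_t$, $\omega=\omega(t+m)$ and $\omega_m=\omega(m)$. Positive
constants $c,c'$ may change from line to line and may depend on $n$.

\emph{Step 0: reduction to $w=1$ and $\mu=\mu_*$.}
Condition (\ref{eq:cond}) implies $\mu\ge\mu_*$, which settles the case $w=1$.
For $w<1$, let $T$ be the optimal transport map from $P_X$ to $\gamma$, and
relabel $\sigma_X$ by $X'=wX+(1-w)T(X)$. This relabelling is injective.
Displacement convexity of the relative entropy \cite{M97} gives
\[
D(P_{X'}\|\gamma)\le wD(P_X\|\gamma)-\frac{w}{t(1-w)}\EE|X-X'|^2 .
\]
If $\bar b$ is the mean of a state $\sigma$, then
$D(\sigma\|\theta_x)=D(\sigma\|\theta_{\bar b})+\omega_m|\bar b-x|^2$. Condition
(\ref{eq:cond}) reads $\ell(m)/\mu+t(1-w)/w\le\ell(m)/\mu_*$. By Cauchy--Schwarz,
\[
\mu_*\omega_m|\bar b-X'|^2\le\mu\omega_m|\bar b-X|^2+\frac{w}{t(1-w)}|X-X'|^2 .
\]
So (\ref{eq:main}) follows from the case $(1,\mu_*)$, applied to $X'$. From now
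on $w=1$ and $\mu=\mu_*$.

\emph{Step 1: a regularized minimizer.}
Extend relative entropy to positive operators and numbers by
$D(A\|A')=\Tr[A(\ln A-\ln A')-A+A']$. An unnormalized ensemble is a measurable
family $f(x)$ of positive trace-class operators. With $p=\Tr f$, we require that
$p\ln p$, $|x|^2p$ and $\Tr f\hN$ be $\gamma$-integrable. Fix $s>1$ and
$\delta>0$, and put
\begin{gather*}
\rho=\int f\,d\gamma,\qquad \sigma=\rho+\delta\tau,\qquad
\mathcal D(f)=\int\big[(1-\mu)D(p\|1)+\mu D(f\|\theta_x)\big]d\gamma,\\
F(f)=s\,\mathcal D(f)-D\big(\sigma\|(1+\delta)\tau\big).
\end{gather*}
We shall prove that $F\ge0$. For a normalized ensemble, $\mathcal D(f)$ is the
right side of (\ref{eq:main}). The theorem then follows by lower semicontinuity,
on letting $\delta\to0$ and $s\to1$.

Since $t+1/(\mu\omega_m)=1/\omega$, we have
$\omega\hN\le\mu\omega_m\hN_x+|x|^2/t$. For a fixed $s'\in(1,s)$, it follows that
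\begin{equation}
H_x\equiv s\mu\omega_m\hN_x-\omega\hN\ \ge\ (s'-1)\omega\hN-s'|x|^2/t .
\label{eq:H}
\end{equation}
Up to a constant and a multiple of $\Tr\rho$, the functional $F$ equals
\[
S(\sigma)+\int\big[s(1-\mu)p\ln p+s\mu\Tr f\ln f+\Tr fH_x\big]d\gamma,
\qquad S(\sigma)\equiv-\Tr\sigma\ln\sigma .
\]
The integrand is convex and lower semicontinuous in $f(x)$. Entropy is sublinear
in energy, so by (\ref{eq:H}) the integrand is at least the integrable function
$-c\,e^{s'|x|^2/(st)}$. With Jensen's inequality, the same estimates give
\[
F(f)\ge(s-1)\Tr\rho\,\ln\Tr\rho-c(1+\Tr\rho)
+c'\int\big(|x|^2p+\Tr f\hN\big)d\gamma .
\]
Along a minimizing sequence, the mass, the energy and $\int p\ln p\,d\gamma$ are
therefore bounded. By the Dunford--Pettis theorem, all number-basis entries of
$f$ converge weakly in $L^1(\gamma)$ along a subsequence. By the energy bound and
Mazur's lemma, convex combinations of its tails converge in trace norm, both in
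$L^1(\gamma)$ and almost everywhere. The term $S(\sigma)$ is continuous under an
energy bound \cite{W16}. Convexity and Fatou's lemma now show that the limit
minimizes $F$. From here on, $f$ denotes this minimizer.

\emph{Step 2: optimality conditions.}
Let $K=-\ln\sigma$ and $Y=\ln\sigma-\ln((1+\delta)\tau)$. As
$\sigma\ge\delta\tau$, both are quadratic forms on the domain of $\hN^{1/2}$,
lying between $-c$ and $\omega\hN+c$. Put $G_Y(f')=s\mathcal D(f')-\Tr\rho'Y$.
The inequality $F(f')\ge F(f)$ can be written as
\begin{equation}
G_Y(f')-G_Y(f)\ge D(\sigma'\|\sigma). \label{eq:opt}
\end{equation}
Thus $f$ minimizes $G_Y$. The Gibbs variational principle, applied at each $x$,
yields
\begin{equation}
s\mu(\ln f-\ln\theta_x)+s(1-\mu)\ln p=Y,\qquad
p=\big[\Tr e^{\ln\theta_x+Y/(s\mu)}\big]^{\mu}. \label{eq:EL}
\end{equation}
Hence the integrand of $s\mathcal D(f)$ is $\Tr fY-s(p-1)$. From (\ref{eq:H}) we
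also get
\begin{equation}
c'\le p\le c\,e^{s'|x|^2/(st)},\qquad \Tr f\hN\le c\,(1+|x|^2)\,p .
\label{eq:growth}
\end{equation}

Let $A>0$ be trace class with eigenvalues $a_k$, and let $h$ be a positive
function. Using matrix elements in the eigenbasis of $A$, and
$y_{kl}=\ln(a_k/a_l)$, define the mutually dual forms
\[
\sP_A^h(W)=\sum_{k,l}a_l\,h(y_{kl})|W_{kl}|^2,\qquad
\sR_A^h(Z)=\sum_{k,l}\frac{|Z_{kl}|^2}{a_l\,h(y_{kl})}.
\]
A \emph{test} is a finite matrix $W$ in the eigenbasis of $\sigma$. We write
$\varphi(x)=\Tr[f(x)W]/p(x)$. For a small Hermitian test, expanding
$D(\sigma'\|e^{\ln\sigma+W})\ge0$ gives
\begin{equation}
D(\sigma'\|\sigma)\ge\Tr(\rho'-\rho)W-\tfrac12\sP_\sigma^L(W)+O(\|W\|^3).
\label{eq:dual}
\end{equation}
Let $f'$ minimize $G_{Y+W}$. Then (\ref{eq:opt}) and (\ref{eq:dual}) give
\[
s\int(p'-p)\,d\gamma-\Tr\rho W\le\tfrac12\sP^L_\sigma(W)+O(\|W\|^3).
\]
Expanding $p'$ to second order by means of (\ref{eq:EL}), we find
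\begin{equation}
\frac1s\int p|\varphi|^2d\gamma+\frac1{s\mu}\int\sP_f^L(W-\varphi)\,d\gamma
\le\sP_\sigma^L(W). \label{eq:hess}
\end{equation}
Each term is additive over the Hermitian and anti-Hermitian parts of $W$, so
(\ref{eq:hess}) holds for all tests.

\emph{Step 3: a stronger comparison.}
Call a triple $(h;a,k)$ \emph{valid} if, for all tests,
\[
a\int p|\varphi|^2d\gamma+\int\sP_f^k(W-\varphi)\,d\gamma\le\sP_\sigma^h(W).
\]
When $a=k(0)$, the left side is $\int\sP_f^k(W)\,d\gamma$. We have
$\sP_A^1(W)=\Tr AW^\dagger W$ and $\sP_A^{\exp}(W)=\Tr AWW^\dagger$. Since
$\rho\le\sigma$, the triples $(1;1,1)$ and $(e^y;1,e^y)$ are valid. By
(\ref{eq:hess}), so is $(L;1/s,L/(s\mu))$.

Positive combinations of valid triples are valid. Their componentwise parallel
sums are valid too. Indeed,
$\sP^{h_1:h_2}(W)=\min\{\sP^{h_1}(W_1)+\sP^{h_2}(W_2):W_1+W_2=W\}$, and for
$\sigma$ the minimum is attained by tests.

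Lemma~\ref{lem:scalar}(a) now shows that $(r;r(0),r)$ is valid. Add to it $m$
times $(L;1/s,L/(s\mu))$, and also the parallel sum of the latter triple with
$(\phi;\phi/s,\phi/s)$. We have $m+(1:\phi)+r(0)=m+\phi=M_m(0)/\mu$. Together
with Lemma~\ref{lem:scalar}(b), this gives
\begin{equation}
\int\sP_f^k(W)\,d\gamma\le\sP_\sigma^\Omega(W),\qquad
\Omega\equiv M_{t+m}-tL,\quad
k\equiv\frac{M_m}{s\mu}+\Big(1-\frac1s\Big)r>\frac{M_m}{s\mu}. \label{eq:comp}
\end{equation}

\emph{Step 4: moments.}
Every state $A$ obeys $\Tr A|\ln A|^i\le c_i(1+\Tr A\hN)$ for each $i$. To see
this, treat separately the ordered eigenvalues with $a_l<l^{-2}$, and use that
the $l$th eigenvalue of $\hN$ grows like $l^{1/n}$.

Call an operator-valued function \emph{good} if its squared Hilbert--Schmidt norm
is integrable against $e^{c|x|}d\gamma$ for every $c$. Put $\Phi=f^{1/2}$. By the
preceding bound, (\ref{eq:growth}), $\rho\le\sigma$ and Cauchy--Schwarz, the
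functions $\hN^{1/2}\Phi$, $K\Phi$ and $\Phi(\ln f)^i$ are good. On the
eigenvectors of $f$, equation (\ref{eq:EL}) says, at first in the weak sense, that
\[
(s\mu\omega_m-\omega)\hN\Phi=s\mu\omega_m(x\cdot b^\dagger+\bar x\cdot b)\Phi
-K\Phi-s\mu\,\Phi\ln f+O(1+|x|^2)\,\Phi ,
\]
where the last coefficient is a scalar. Hence $\hN\Phi$ is good. Now multiply the
equation by $\hN^{1/2}$ and use
\[
\|\hN^{1/2}\Phi\ln f\|_2^2\le\|\hN\Phi\|_2\|\Phi\ln^2f\|_2,\qquad
\int\|\hN^{1/2}K\Phi\|_2^2\,d\gamma\le(\Tr\sigma K^4\,\Tr\sigma\hN^2)^{1/2}.
\]
It follows that $\Tr\sigma\hN^3<\infty$. These moments make the traces below
absolutely convergent and justify the expansions by dominated convergence.

\emph{Step 5: a balance identity.}
Fix a mode $j$, and write $b=b_j$ and $a=b-x_j$. Define the additive functional
$\sz(Z)=\Tr([Z^\dagger,b]Y)$, and set
\[
d=(m+1)af-mfa,\qquad \zeta=\int d\,d\gamma,\qquad \xi=\int x_jf\,d\gamma,\qquad
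\eta=\xi+t[b,\rho].
\]
In the eigenbasis of $f$, with eigenvalues $f_l$, we have
$d_{kl}=f_lM_m(y_{kl})(\omega_m-y_{kl})a_{kl}$. So (\ref{eq:EL}) gives
\[
\sz(d)=s\mu\sum_{k,l}\overline{d_{kl}}\,(\omega_m-y_{kl})a_{kl}
=s\mu\,\sR_f^{M_m}(d).
\]
Next, $\zeta+\eta=(t+m+1)b\sigma-(t+m)\sigma b$, because the expression on the
right vanishes for $\tau$. The same computation in the eigenbasis of $\sigma$
therefore gives
\begin{equation}
\sR_\sigma^{M_{t+m}}(\zeta+\eta)=\sz(\zeta+\eta)
=s\mu\int\sR_f^{M_m}(d)\,d\gamma+\sz(\eta), \label{eq:bal}
\end{equation}
and all terms are finite.

\emph{Step 6: translations.}
For $u\in\mathbb{C}$, let $\mathcal T_u$ be the displacement of mode $j$ by $u$.
Define $f_u(x+ue_j)=\mathcal T_uf(x)$ and
$J_u(x)=e^{-(2\operatorname{Re}\bar ux_j+|u|^2)/t}$. A change of variables and
Step~2 give
\begin{equation}
G_Y(f_u)-G_Y(f)=\int J_u\Tr(f-\mathcal T_uf)Y\,d\gamma-s\int(J_u-1)p\,d\gamma .
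\label{eq:shift}
\end{equation}
Average this over $\pm u$ and $\pm iu$. The coefficient of $|u|^2$ is
\[
\frac2t\operatorname{Re}\sz(\xi)+\sz([b,\rho])
-\frac st\int\Big(\frac{|x_j|^2}{t}-1\Big)p\,d\gamma .
\]
By (\ref{eq:EL}), $\ln p+\mu\omega_m|x|^2$ is convex, and almost everywhere
$s\,\partial p/\partial\bar x_j=s\mu\omega_m\Tr fa=\sz(f)$. Gaussian integration
by parts then yields $\sz(\xi)=s\int(|x_j|^2/t-1)p\,d\gamma$. So the average of
(\ref{eq:shift}) is $|u|^2\sz(\eta)/t+o(|u|^2)$.

On the other hand, $\rho_u=\rho-(\bar u\eta+u\eta^\dagger)/t+o(|u|)$ in trace
norm. Use (\ref{eq:opt}), and (\ref{eq:dual}) with the test
$-(\bar uW+uW^\dagger)$. Averaging and then optimizing over $W$, we obtain
\begin{equation}
\sz(\eta)\ge\sR_\sigma^{tL}(\eta). \label{eq:A}
\end{equation}

\emph{Step 7: the minimizer is Gaussian.}
Since $M_{t+m}=\Omega+tL$, Cauchy--Schwarz bounds the left side of
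(\ref{eq:bal}) by $\sR_\sigma^\Omega(\zeta)+\sR_\sigma^{tL}(\eta)$. With
(\ref{eq:A}) and the dual of (\ref{eq:comp}), this gives
\[
s\mu\int\sR_f^{M_m}(d)\,d\gamma\le\sR_\sigma^\Omega(\zeta)
\le\int\sR_f^k(d)\,d\gamma .
\]
The left side is finite and $k>M_m/(s\mu)$. Hence $d=0$ almost everywhere, for
every mode $j$. In the displaced number basis, these equations and their adjoints
determine $f(x)$ up to a factor, so $f=p\,\theta_x$. Then $\Tr fa=0$, and $p$ is
constant by Step~6. Finally,
$F(f)=sD(p\|1)-D(p+\delta\|1+\delta)\ge0$.
\end{proof}

\section{Strong converse for the simulation cost}
\label{sec:conv}

Once the classical message is fixed, a dilation of Bob's decoder has a range of
dimension at most $d_Qd_E$. We show that so small a subspace can serve only a
small set of amplitudes. Two lemmas prepare the argument.

Let $(t,m,w,\mu)$ be as in Theorem~\ref{thm:ineq}, with $\omega=\omega(t+m)$ and
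$\omega_m=\omega(m)$. Define
\[
\beta=\mu\omega_m-\omega>0,\qquad \kappa=\frac{\beta}{\mu\omega_m},\qquad
\beta'=\kappa\Big(\frac{w\kappa}{t}-\omega\Big)\ge0 .
\]
Equality in (\ref{eq:cond}) means that $\beta'=0$. Let $h$ denote differential
entropy with respect to $d^{2n}x/\pi^n$. For an ensemble $\{X,\sigma_X\}$, set
\[
\mathcal J=S(\EE\sigma_X)-\mu\,\EE S(\sigma_X)-w\,h(X)
+\EE\big[\beta\Tr\sigma_X\hN_X+\beta'|X|^2\big].
\]
Let $\mathcal J_0$ be its value for the one-mode ensemble with
$X\sim\gamma_{t/\kappa^2}$ and $\sigma_X=\theta_m(\kappa X)$.

\begin{lemma}
\label{lem:dim}
Let $X$ have a bounded density with compact support. Let the $\sigma_x$ be states
on a fixed finite-dimensional subspace of $B\otimes F$, where $B$ consists of $n$
modes and $F$ is any separable Hilbert space. Then $\mathcal J\ge n\mathcal J_0$.
\end{lemma}

\begin{proof}
We may assume that the energy is finite. If $F$ is trivial, the claim is
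Theorem~\ref{thm:ineq} for the labels $\kappa X$, rewritten by means of
\[
\mu\omega_m\hN_{\kappa x}-\omega\hN+w\kappa^2|x|^2/t=\beta\hN_x+\beta'|x|^2 .
\]
In general, measure $F$ in an orthonormal basis, with outcome $Z$. Such a
measurement does not increase the entropy on average \cite{Oz86}, so
$S(B|XZ)\le S(BF|X)$. By data processing,
\begin{align*}
S(BF)-\mu S(BF|X)&=I(X;BF)+(1-\mu)S(BF|X)\\
&\ge I(X;BZ)+(1-\mu)S(B|XZ)\\
&\ge wI(X;Z)+S(B|Z)-\mu S(B|XZ).
\end{align*}
Thus $\mathcal J$ is at least the average of its values for the ensembles on $B$
conditioned on $Z$.
\end{proof}

\medskip
The next lemma turns a small probability of low energy into low mean energy. It
uses a low-degree polynomial filter, a device familiar from the study of ground
states \cite{AKLV13}. As in \cite{WW14}, $\Pi_l$ projects onto at most $l$ photons.

\begin{lemma}
\label{lem:filter}
Fix $e_0,R>0$. There is $A'$ such that the following holds for $0<\delta<1$ and
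large $n$. Let $T_x$ project onto $\hN_x\le n(e_0+\delta)$. For every
finite-dimensional $\mathcal V\subset B\otimes F$, there is a subspace
$\mathcal V'$ with
\[
\dim\mathcal V'\le e^{2ng(2\sqrt\delta)}\dim\mathcal V
\]
and the following property. If $|x|^2\le Rn$ and the compression of $T_x$ to
$\mathcal V$ has $k$ eigenvalues above $e^{-\delta n}$, then $\mathcal V'$ has a
$k$-dimensional subspace on which
$\langle\hN_x\rangle\le n(e_0+\delta+A'\sqrt\delta)$.
\end{lemma}

\begin{proof}
We have $T_x\le2^{n(e_0+2)}\theta_1(x)$ and
$\Tr\theta_1(x)(3/2)^{\hN}=2^ne^{|x|^2}$. So there is an integer $A$, depending
only on $e_0$ and $R$, such that $\|T_x(I-\Pi_{An})\|\le e^{-n}$. Put
$\Pi'=\Pi_{(A+1)n}$, and choose $A'>e_0+1$ such that $\Pi'\hN_x\Pi'\le A'n$.

Let $l=\lceil\sqrt\delta\,n\rceil\le n$. Let $\mathcal V'$ be the span of all
normally ordered monomials of degree at most $2l$ applied to
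$\Pi_{An}\mathcal V$. There are $\binom{2n+2l}{2l}\le e^{2ng(l/n)}$ such
monomials, which gives the dimension bound.

Let $\psi$ be a unit vector in the span of the $k$ eigenvectors, and let
$\psi'=\Pi_{An}\psi$. Then $\|T_x\psi'\|\ge e^{-\delta n}$. Put
$\Gamma=\Pi'(I-\hN_x/(A'n))\Pi'\ge0$. As $\hN_x$ adds at most one photon,
\[
v\equiv\big(I-\hN_x/(A'n)\big)^l\psi'=\Gamma^l\psi'\in\mathcal V',\qquad
\|v\|\ge\Big(1-\frac{e_0+\delta}{A'}\Big)^le^{-\delta n}.
\]
The moments of $\Gamma$ are log-convex, so
\[
\frac{\langle v,\Gamma v\rangle}{\|v\|^2}\ge\|v\|^{1/l}
\ge1-\frac{e_0+\delta}{A'}-\sqrt\delta .
\]
This is the claimed energy bound for $v$. The map $\psi\mapsto v$ is linear and
injective, so its image is the required subspace.
\end{proof}

\begin{theorem}[Strong converse]
\label{thm:conv}
Let $N,\nu>0$. If (\ref{eq:region}) fails, there is $c>0$ such that, for large
$n$, every simulation protocol with rates $(C,Q,E)$ has error at least $1-e^{-cn}$.
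\end{theorem}

\begin{proof}
Separate the vector in (\ref{eq:region}) from $\mathcal K$ by a linear functional.
The set $\mathcal K$ is upward closed and lies in the positive orthant. So we can
take the coefficients to be $(1-w,\mu,w-\mu)$ with $0<\mu\le w\le1$. Then, for all
parameters in (\ref{eq:par}),
\begin{equation}
wC+(1+\mu)Q+(1-\mu)E<\Sigma(q,m)\equiv w\ln\tfrac1q+g(t+m)-\mu g(m).
\label{eq:sep}
\end{equation}

We first choose $(q,m)$. If $N/w+\ell(\nu)/\mu\le\ell(N+\nu)$, take the corner
$q=1$, $m=\nu$. Then $t=N$ and (\ref{eq:cond}) holds. Put $\lambda=1/\kappa$.

Otherwise, take a minimizer of $\Sigma$, which exists because $\Sigma\to\infty$ as
$q\to0$. It is not the corner. Indeed, along $1-q=\varepsilon$ and
$\nu-m=Nv^2\varepsilon$, the derivative of $\Sigma$ at the corner is
\[
w+\mu\omega(\nu)Nv^2-\omega(N+\nu)N(1+v)^2,
\]
which is negative for some $v>0$. It is not at $t=0$, where raising $q$ lowers
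$\Sigma$. On the remaining edges $m=0$, $m=\nu$ and $q=1$, the inward derivative
is $-\infty$. So the minimizer is interior. With $v=\sqrt{(\nu-m)/(t(1-q))}$, the
two stationarity equations are
\[
w\,\ell(t+m)=t(1+v),\qquad \mu\,\ell(t+m)=\ell(m)(1+1/v).
\]
They give equality in (\ref{eq:cond}), and $1/\kappa=1+v$. Put
$\lambda=\sqrt{t/(qN)}/\kappa$. Using (\ref{eq:par}), one checks that
$\nu+(\lambda-1)^2N=m+tv^2$.

In both cases, with $e_0\equiv\nu+(\lambda-1)^2N$, we obtain
\begin{equation}
\Sigma(q,m)=\mathcal J_0+w\ln(e\lambda^2N)-\beta e_0-\beta'\lambda^2N .
\label{eq:match}
\end{equation}

We test Bob's output with the projector $T_{\lambda\alpha}$ of
Lemma~\ref{lem:filter}. In the target state, averaged over $\alpha$, the
observable $\hN_{\lambda\alpha}$ is a sum of $n$ independent geometric variables
of mean $e_0$. So the target fails the test with exponentially small probability.
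The event $\alpha\notin\mathcal S$, where
$\mathcal S=\{\alpha:||\alpha|^2/n-N|\le\delta\}$, is also exponentially rare. It
remains to show that Bob rarely passes the test when $\alpha\in\mathcal S$.

Fix the shared randomness. For a classical message $z$, let $\sigma_{\alpha,z}$ be
Bob's subnormalized state before decoding. Its marginal on his half of the
entangled state is at most $I/d_E$. Therefore $\sigma_{\alpha,z}\le(d_Q/d_E)I$.
Let $\mathcal V_z$ be the range of an isometric dilation of his decoder. Let
$k_z(\alpha)$ be the number of eigenvalues above $e^{-\delta n}$ of the
compression of $T_{\lambda\alpha}$ to $\mathcal V_z$. As $\mu\le w$, Bob passes
with probability at most
\begin{equation}
e^{-\delta n}+\sum_z\min\Big\{1,\frac{k_z(\alpha)d_Q}{d_E}\Big\}
\le e^{-\delta n}+\sum_z\Big(\frac{k_z(\alpha)d_Q}{d_E}\Big)^{\mu/w}.
\label{eq:pass}
\end{equation}

Fix $z$ such that $k_z$ is not almost everywhere zero on $\mathcal S$. Draw
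$\alpha\in\mathcal S$ with density proportional to $k_z^{\mu/w}$, and let
$X=\lambda\alpha$. Let $\sigma_X$ be maximally mixed on the subspace of
$\mathcal V'_z$ given by Lemma~\ref{lem:filter}. Then
\[
w\,h(X)+\mu\,\EE S(\sigma_X)
=w\ln\int_{\mathcal S}k_z^{\mu/w}\,\lambda^{2n}\,\frac{d^{2n}\alpha}{\pi^n},
\qquad S(\EE\sigma_X)\le\ln\dim\mathcal V_z' .
\]
On $\mathcal S$, the density of $\gamma_N$ with respect to $d^{2n}\alpha/\pi^n$ is
at most $(eN)^{-n}e^{n\delta/N}$. Lemma~\ref{lem:dim} and (\ref{eq:match}) thus give
\[
w\ln\int_{\mathcal S}k_z^{\mu/w}d\gamma_N
\le\ln(d_Qd_E)-n\Sigma(q,m)+n\varepsilon(\delta),
\]
where $\varepsilon(\delta)\to0$ as $\delta\to0$, independently of the protocol.
The integral over $\mathcal S$ of the last sum in (\ref{eq:pass}) is therefore at
most
\[
\Big(d_C^{\,w}\,d_Q^{\,1+\mu}\,d_E^{\,1-\mu}\,
e^{-n\Sigma(q,m)+n\varepsilon(\delta)}\Big)^{1/w}.
\]
By (\ref{eq:sep}), this is exponentially small when $\delta$ is small. Averaging
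over the shared randomness completes the proof.
\end{proof}

\section{Simulation protocols meeting the bound}
\label{sec:ach}

The protocol describes part of the amplitude classically and prepares the rest
as a displaced thermal state. We use quantum state splitting \cite{ADHW09}. For
many copies of a finite-dimensional pure state on $RAB$, with $AB$ held by Alice,
it transfers $B$ to Bob with vanishing error. It uses qubits at rate
$\frac12I(R;B)$ and ebits at rate $\frac12I(A;B)$.

\begin{theorem}[Achievability]
\label{thm:ach}
Let $N,\nu>0$. Every nonnegative triple satisfying (\ref{eq:region}) is achievable.
\end{theorem}

\begin{proof}
Fix $(q,m)$. By continuity we may assume that $m,t>0$. Put $I=\ln(1/q)$,
$H=g(t+m)$ and $\chi'=H-g(m)$. We first achieve the triple
\begin{equation}
(I,\ \chi'/2,\ H-\chi'/2). \label{eq:base}
\end{equation}

Write $\alpha=\sqrt N(\sqrt{1-q}\,Y+\sqrt q\,Z)$, with independent
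$Y,Z\sim\gamma_1$. The vector $\sqrt q\,Y-\sqrt{1-q}\,Z$ has law $\gamma_1$ and is
independent of $\alpha$. Adding $\sqrt{\nu-m}$ times this vector to $\alpha$
shows that
\[
\theta_\nu(\alpha)=\EE\big[\theta_m(aY+\sqrt t\,Z)\,\big|\,\alpha\big],\qquad
a=\sqrt{(1-q)N}+\sqrt{q(\nu-m)} .
\]

Alice and Bob share $e^{n(I+2\varepsilon)}$ independent samples of $Y$. Alice goes
through them in order. She discards a sample if its likelihood ratio
$p(Y|\alpha)/p(Y)$ exceeds $e^{n(I+\varepsilon)}$. Otherwise she accepts it with
probability equal to that ratio times $e^{-n(I+\varepsilon)}$. She sends the index
of the first accepted sample. Since $I(\alpha;Y)=nI$, the law of large numbers
shows that $(\alpha,Y)$ has the right joint law, up to vanishing error. Alice now
knows $Z$. It suffices to prepare $\theta_m(\sqrt tZ)$ at Bob's side, because he
can then displace it by $aY$.

We reduce this task to a finite ensemble. Divide a large disc in $\mathbb{C}$ into
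small cells with centers $z_i$. Let $\vartheta_i$ be the normalized truncation of
the one-mode state $\theta_m(z_i)$ to a large finite number of leading
eigenvectors. The norm of $\theta_m(z)^{-1/2}\vartheta_i^{1/2}$ is finite and
continuous in $z$. So we can arrange that $(1-\varepsilon)\vartheta_i\le\theta_m(z)$
throughout cell $i$. By tossing a private coin for each mode, Alice can therefore
replace its state either by some $\vartheta_i$ or by an exceptional state, without
changing the average. The exceptional case has probability at most $2\varepsilon$.

With high probability there are at most $3\varepsilon n$ exceptional modes, and
they hold at most $n(t+m+1)$ photons. Alice sends their positions, and sends their
state under a photon number cutoff. The rates needed for this vanish as
$\varepsilon\to0$.

What remains is a finite ensemble in finite dimension, with the vacuum in the
exceptional positions. As the approximation is refined, its entropy and Holevo
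information tend to $H$ and $\chi'$, by continuity under an energy bound. Apply
state splitting to $\sum_i\sqrt{p_i}|i\rangle_R|i\rangle|\vartheta_i\rangle$, where
$|\vartheta_i\rangle$ purifies $\vartheta_i$. Measuring $R$ shows that the same
protocol works, on average, when Alice knows the labels. This achieves
(\ref{eq:base}). Time sharing extends the result to convex combinations of the
triples $(I,H,\chi')$.

Finally, suppose that $Q+E\ge H$, $C+2Q\ge I+\chi'$ and $C+Q+E\ge I+H$. If
$Q\le\chi'/2$, teleporting the missing qubits gives the rates
$(I+\chi'-2Q,\,Q,\,H-Q)$, which suffice. If $Q>\chi'/2$, use spare qubits to
distribute any missing ebits. Use the remaining qubits to send bits, by superdense
coding as far as spare ebits allow. The three inequalities guarantee that this
supplies the resources in (\ref{eq:base}). The achievable region is closed, so the
theorem follows.
\end{proof}

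\begin{remark}
\label{rem:cap}
We have $N+\ell(\nu)<\ell(N+\nu)$. So the proof of Theorem~\ref{thm:conv} uses the
corner whenever $w=\mu$ is close enough to one. For such $\mu<1$, every achievable
triple satisfies
\[
(1-\mu)\big(Q+E-g(N+\nu)\big)+\mu\,(C+2Q-\chi)\ge0 .
\]
Hence $C+2Q=\chi$ forces $Q+E\ge g(N+\nu)$. The choice $q=1$, $m=\nu$ shows that
this much is sufficient.
\end{remark}

\begin{remark}
Without entanglement, the least total rate $C+Q$ is attained at $m=0$. It equals
\[
\min_{\nu/(N+\nu)\le q\le1}\Big\{\ln\tfrac1q+
g\Big(\big(\sqrt{qN}-\sqrt{(1-q)\nu}\big)^2\Big)\Big\}.
\]
The quantum part of the protocol then reduces to the photon number cutoff of
\cite{WW14}, applied around a center that is sent classically.
\end{remark}

\section{Conclusion}

We have determined the bits, qubits and ebits needed to reproduce the output of a
noisy phase-insensitive Gaussian channel, for Gaussian coherent inputs known to
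the sender and with free shared randomness. Gaussian decompositions of the noise
are optimal, and the boundary of the region is a sharp threshold for the error.
Both facts follow from Theorem~\ref{thm:ineq}, which removes the optimization over
many copies.

Two problems remain open. One is the exact cost when the input is unknown and may
be entangled with a reference system. The other is the cost without free shared
randomness. Theorem~\ref{thm:conv} gives a lower bound for each.

\section*{Appendix}

We prove Lemma~\ref{lem:scalar}. Let $B=1/L$. Then $B$ is decreasing,
$B(-y)=B(y)+y$, $B(y)+B(-y)\ge2$, and $B(y)B(-y)$ decreases in $|y|$. Put
\[
\Theta_u(y)\equiv M_u(y)-uL(y)=\frac{1-B(\omega(u))L(y)}{\omega(u)-y}
=\int_0^1\psi_u(v)e^{vy}dv,\qquad
\psi_u(v)=\frac{e^{(1-v)\omega(u)}-1}{e^{\omega(u)}-1},
\]
so that $\Theta_u(0)=\phi(u)$. Abbreviate
\[
\omega=\omega(t+m),\quad \epsilon=1/\phi>2,\quad V=B(\omega),\quad
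\tilde V=B(-\omega),\quad
\varrho=\epsilon V=\epsilon-\omega=\frac{\omega^2}{e^\omega-1-\omega}.
\]
Then $r=\Theta_{t+m}-1/(B+\epsilon)$, and $\varrho$ decreases in $\omega$. Also
$\epsilon\ge V+\tilde V=\omega\coth(\omega/2)$, which gives
\begin{equation}
\epsilon^2\ge4+\tfrac23\omega^2 . \label{eq:eps}
\end{equation}

\paragraph{Part (a).}
As functions of $e^y$, both $\Theta_{t+m}$ and $L:\phi$ are complete Bernstein
functions. They vanish at zero, grow sublinearly, and have continuous boundary
values on the negative axis. By Stieltjes inversion \cite[Chapter~6]{SSV12}, it
suffices to show that $\operatorname{Im}r(-\tau+i\pi)>0$ for all real $\tau$. Put
\[
\delta=e^{-\tau},\quad P=1+\delta,\quad \Delta=\tau^2+\pi^2,\quad
f=\Delta/P,\quad z=\omega+2\tau .
\]
A direct computation gives $\operatorname{Im}r/\pi=I-1/X$, where
\[
I=\frac{1-Vz/f}{\Delta+\omega z}
=\frac1\pi\int_0^1\psi_{t+m}(v)e^{-v\tau}\sin(\pi v)\,dv,\qquad
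X=\epsilon^2P+2\epsilon\tau+f .
\]
Let $h_0=2P(\tau+P)/\Delta+\delta^2/8-1/2$. We use six numerical bounds on
explicit functions of a single variable $\tau\ge0$ or $\omega>0$. The approximate
extreme values are shown in brackets.
\[
\begin{array}{lll}
h_0\le0.44\ \ [0.436], & 2\tau h_0\le0.3\ \ [0.23], &
\tau P^2/\Delta\le0.2\ \ [0.187],\\[3pt]
V\omega\le2/3\ \ [0.648], & V\omega e^{\omega/3}\le1.4\ \ [1.29], &
Ve^{\epsilon}\ge4.5\ \ [5.5].
\end{array}
\]
The function $h_0$ is decreasing. So the first two bounds follow from its values
at $\tau=0$, $0.34$, $0.55$, $0.74$, $0.95$, $1.2$, $1.7$ and $2.5$, the last of
which is negative. The function $Ve^\epsilon=\tilde Ve^{\varrho}$ exceeds $\omega$
and is the product of an increasing and a decreasing factor. So the last bound
follows from the values of these factors at $\omega=0$, $0.7$, $1.4$, $2$, $2.6$,
$3.2$, $4$ and $4.5$.

\emph{The case $\tau\le0$.} The function $I$ decreases in $\tau$. Its value at
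$\tau=0$ and the bound $V\omega\le2/3$ give $1/I\le11.42+1.16\,\omega^2$. On the
other hand, $P\ge2-\tau$ and $-\tau\le(P-1)/e$. With (\ref{eq:eps}), these give
\[
X\ge2(\epsilon^2-4)+4P-\frac{4(P-1)}{e}+\frac{\pi^2}{P}
\ge\tfrac43\omega^2+11.46>1/I .
\]

\emph{The case $\tau>0$.} Put $h(u)=1/u+(uP+2\tau)/f-1$. Then
\[
\Xi\equiv(\Delta+\omega z)(IX-1)
=\varrho\big(\epsilon-z\,h(\epsilon)\big)+\delta(\epsilon^2-f),
\]
and we must show that $\Xi>0$. Note that $f>4$. For $2\le u\le\sqrt f$,
\[
h(u)-h(2)\le\frac{(u-2)(2P-u)}{2u^2}\le\frac{\delta^2}{8},
\]
so that $h(u)\le h_0$. Moreover, by (\ref{eq:eps}),
$\epsilon-zh_0\ge\epsilon-0.44\,\omega-0.3\ge1.38$.

Suppose first that $\epsilon^2\le f$. Then
$\Xi\ge1.38\varrho-\delta(f-\epsilon^2)$. From $1/P\le(2+\tau)/4$ we get
$f\le(\tau+1.25)^2+3.4$. Put $v=1+\sqrt{\epsilon^2-2.4}\ge\epsilon+0.26$.
Maximizing over $\tau$ gives
\[
\delta(f-\epsilon^2)\le2ve^{1.25-v}\le6.1\,\epsilon e^{-\epsilon}
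=\frac{6.1\,\varrho}{Ve^\epsilon}<1.36\,\varrho ,
\]
and so $\Xi>0$.

Suppose next that $\epsilon^2>f$. We may assume that $z\,h(\epsilon)>\epsilon$.
Since $h(\epsilon)\le\epsilon P^2/\Delta$, we then have $z>\Delta/P^2\ge5\tau$, and
thus $\omega>3\tau$. It follows that
\[
\frac{VzP}{f}\le\frac53\cdot\frac4{\pi^2}\,V\omega\le e^{-\omega/3}\le\delta .
\]
Finally, $h(\epsilon)\le h(\sqrt f)+P(\epsilon^2-f)/(\epsilon f)$. Therefore
\[
\Xi\ge1.38\varrho+(\epsilon^2-f)(\delta-VzP/f)>0 .
\]

\paragraph{Part (b).}
Write $\mu=\mu_*$, $U=B(y)$, $\tilde U=B(-y)$ and $V_m=B(\omega(m))$. The claim is
\begin{equation}
\frac{\Theta_m}{\mu}-\frac1{\mu U+\epsilon}\le\Theta_{t+m}-\frac1{U+\epsilon}.
\label{eq:b}
\end{equation}
Since $\varrho$ decreases in $\omega$, we have $V_m/V\le\phi(m)/\phi\le\mu$.

The ratio $\psi_m/\psi_{t+m}$ decreases in $v$. Hence $\Theta_m/\Theta_{t+m}$
decreases in $y$. For $y\ge0$ it is at most $\phi(m)/\phi\le\mu$, which implies
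(\ref{eq:b}).

Now let $y<0$, so that $U>1$. Define $k$ and $k'$ by
\[
1/\Theta_{t+m}=U+\epsilon-k,\qquad \mu/\Theta_m=\mu U+\epsilon-\mu k' .
\]
Using $\omega=\epsilon(1-V)$ and $\omega(m)=\epsilon(1/\mu-V_m)$, one finds
\[
k=\tilde U+\vartheta,\quad
\vartheta=\frac{V[(\epsilon-1)U+\tilde U-\epsilon]}{U-V},\qquad
k'=\tilde U+\frac{V_m[(\epsilon-1)U+\tilde U-\epsilon/\mu]}{U-V_m}.
\]
The bracket in $\vartheta$ equals $(\epsilon-2)(U-1)+(U+\tilde U-2)\ge0$. Hence
$\vartheta\ge0$ and $k'\le\tilde U+\mu\vartheta$.

We claim that $(U-\epsilon)\tilde U\le2\epsilon\vartheta$. This is clear for
$U\le\epsilon$. For $U>\epsilon\ge\tilde V$, we have
$U\tilde U\le V\tilde V\le\epsilon V$ and $\vartheta\ge V(U-\epsilon)/U$, which
proves the claim. With $a=(\mu U+\epsilon)/(U+\epsilon)\le1$, it follows that
\[
k'\le\Big(1-(1-\mu)\frac{U-\epsilon}{U+\epsilon}\Big)k\le\frac{a^2}{\mu}\,k .
\]
The left side of (\ref{eq:b}) increases with $k'$. It is therefore at most
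\[
\frac{k}{(U+\epsilon)(U+\epsilon-ak)}\le\frac{k}{(U+\epsilon)(U+\epsilon-k)},
\]
and the last expression is the right side of (\ref{eq:b}).

\begin{thebibliography}{99}

\bibitem{ADHW09} A.~Abeyesinghe, I.~Devetak, P.~Hayden, and A.~Winter.
The mother of all protocols: restructuring quantum information's family tree.
\emph{Proceedings of the Royal Society A}, 465:2537, 2009.

\bibitem{AH03} A.~Abeyesinghe and P.~Hayden.
Generalized remote state preparation: trading cbits, qubits, and ebits in quantum
communication. \emph{Physical Review A}, 68:062319, 2003.

\bibitem{AKLV13} I.~Arad, A.~Kitaev, Z.~Landau, and U.~Vazirani.
An area law and sub-exponential algorithm for 1D systems. 2013. arXiv:1301.1162.

\bibitem{BWO23} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur.
Information constrained optimal transport: from Talagrand, to Marton, to Cover.
\emph{IEEE Transactions on Information Theory}, 69:2059, 2023.

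\bibitem{BGWW15} B.~R. Bardhan, R.~Garc\'{\i}a-Patr\'on, M.~M. Wilde, and A.~Winter.
Strong converse for the classical capacity of optical quantum communication
channels. \emph{IEEE Transactions on Information Theory}, 61:1842, 2015.
arXiv:1401.4161.

\bibitem{BW14} B.~R. Bardhan and M.~M. Wilde.
Strong converse rates for classical communication over thermal and additive noise
bosonic channels. \emph{Physical Review A}, 89:022302, 2014. arXiv:1312.3287.

\bibitem{BCFJS01} H.~Barnum, C.~M. Caves, C.~A. Fuchs, R.~Jozsa, and B.~Schumacher.
On quantum coding for ensembles of mixed states.
\emph{Journal of Physics A}, 34:6767, 2001. arXiv:quant-ph/0008024.

\bibitem{BDHSW14} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter.
The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum
channels. \emph{IEEE Transactions on Information Theory}, 60:2926, 2014.

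\bibitem{BHLSW05} C.~H. Bennett, P.~Hayden, D.~W. Leung, P.~W. Shor, and A.~Winter.
Remote preparation of quantum states.
\emph{IEEE Transactions on Information Theory}, 51:56, 2005.

\bibitem{DVC01} W.~D\"ur, G.~Vidal, and J.~I. Cirac.
Visible compression of commuting mixed states.
\emph{Physical Review A}, 64:022308, 2001. arXiv:quant-ph/0101111.

\bibitem{GA26a} Y.~Gao and G.~Adesso.
Entanglement cost and classical capacity of multimode Gaussian states and
channels. 2026. arXiv:2611.22915.

\bibitem{GA26b} Y.~Gao and G.~Adesso.
Gaussian is all you need: R\'enyi optimizers and optical channel simulation. 2026.
arXiv:2611.33955.

\bibitem{GGCH14} V.~Giovannetti, R.~Garc\'{\i}a-Patr\'on, N.~J. Cerf, and A.~S. Holevo.
Ultimate classical communication rates of quantum optical channels.
\emph{Nature Photonics}, 8:796, 2014.

\bibitem{H06} M.~Hayashi.
Optimal visible compression rate for mixed states is determined by entanglement of
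purification. \emph{Physical Review A}, 73:060301, 2006. arXiv:quant-ph/0511267.

\bibitem{HJW02} P.~Hayden, R.~Jozsa, and A.~Winter.
Trading quantum for classical resources in quantum data compression.
\emph{Journal of Mathematical Physics}, 43:4404, 2002.

\bibitem{H00} M.~Horodecki.
Optimal compression for mixed signal states.
\emph{Physical Review A}, 61:052309, 2000. arXiv:quant-ph/9905058.

\bibitem{M97} R.~J. McCann.
A convexity principle for interacting gases.
\emph{Advances in Mathematics}, 128:153, 1997.

\bibitem{O26} OpenAI.
The entropy photon-number inequality. Preprint, September 2026.
\texttt{github.com/openai/math}.

\bibitem{Oz86} M.~Ozawa.
On information gain by quantum measurements of continuous observables.
\emph{Journal of Mathematical Physics}, 27:759, 1986.

\bibitem{P26} A.~M. Polloreno.
A Koashi--Imoto criterion for Holevo-rate visible compression. 2026.
arXiv:2611.33129.

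\bibitem{SSV12} R.~L. Schilling, R.~Song, and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions}. De Gruyter, 2nd edition, 2012.

\bibitem{WW14} M.~M. Wilde and A.~Winter.
Strong converse for the classical capacity of the pure-loss bosonic channel.
\emph{Problems of Information Transmission}, 50:117, 2014. arXiv:1308.6732.

\bibitem{W02} A.~Winter.
Compression of sources of probability distributions and density operators. 2002.
arXiv:quant-ph/0208131.

\bibitem{W16} A.~Winter.
Tight uniform continuity bounds for quantum entropies.
\emph{Communications in Mathematical Physics}, 347:291, 2016.

\end{thebibliography}

\end{document}
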